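# Efficient Decomposition Learning of Subsequential Functions with Feeding from Given Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A phonological grammar is a series of rules, but a learner sees only their composition. Schilling and Mortensen (2026) showed that a series with known finite-state structures can be identified when its rules are sequential, are suitably witnessed, and never alter one another's changes. Their polynomial time bound covers two rules. We identify a strictly larger class, whose rules may be subsequential and may feed one another, in polynomial time and data for every fixed number of rules. For $n$ rules of total size $s$, the characteristic sample has size $s^{O(n)}$, and we prove that every learner needs $s^{\Omega(n)}$, even on the earlier class. For local substitution rules the bound falls to $O(s^3)$, whatever the number of rules. We also prove that the earlier decomposition problem is PSPACE-hard when $n$ is unbounded, even for one fixed two-state composition.

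**Keywords:** decomposition learning, identification in the limit, subsequential transductions, feeding, characteristic samples

## 1. Introduction

Phonologists explain the map from underlying forms to surface forms by an ordered series of rules, each commonly modeled by a subsequential transduction (Schützenberger, 1977). The map as a whole can be learned by OSTIA (Oncina et al., 1993) or, when its structure is known, by the method of Jardine et al. (2014). Recovering the individual rules is harder, because the intermediate forms are never observed.

Hua and Jardine (2021) solved this problem for certain pairs of strictly local functions. The strongest result we know for longer series is the algorithm SFSDLA of Schilling and Mortensen (2026). It takes a learned transducer for the composition, together with the structure of each rule, and *peels* off the rules in their order of application. Its authors point out three limitations besides the need for structure. The rules must be sequential, which handles right-hand contexts poorly. They must be *feeding-faithful*, so that no rule may act on the result of an earlier change. Finally, beyond two rules, the intermediate transducers may grow exponentially.

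This paper addresses all three. We define *admissible* series of subsequential transductions, which strictly include the series identified by SFSDLA (Lemma 7). For sequential rules, feeding is unrestricted as long as the changes cannot form a cycle and the rules are witnessed (Lemma 6). Our main result, Theorem 11, is a polynomial-time learner that identifies every admissible series of $n$ rules and size $s$ from a characteristic sample of size $s^{O(n)}$. Sequential series need only about two examples per transition. For a class of local series the sample has size $O(s^3)$, even though the composition may need $2^n$ states. We then show that the exponent $O(n)$ is optimal (Theorem 15), and that the decomposition step of SFSDLA has no polynomial-time replacement unless P = PSPACE (Theorem 16).

Peeling and witnessing are ideas of Schilling and Mortensen. Describing a subsequential function by its differences in a free group is classical (Choffrut, 1979; Reutenauer, 1990). What we add is to measure faithfulness by these differences, to let the data reveal the direction of feeding, and to peel the sample itself rather than a transducer.

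Cascades have also been studied outside phonology. Larrauri and Bloem (2021) synthesize the second of two Mealy machines when the first is known. Ronca et al. (2022) bound the statistical sample complexity of cascades in terms of their components. Neither work concerns recovering the hidden factors uniquely.

Sections 2 and 3 fix notation, and Section 4 defines the target class. Section 5 gives the learner and Section 6 bounds its data. Section 7 proves the lower bounds. Section 8 discusses linguistic coverage, and Section 9 concludes.

## 2. Preliminaries

Let $\Sigma$ be an alphabet and $\lambda$ the empty string. We regard $\Sigma^*$ as a subset of the free group over $\Sigma$, so that the quotient $u^{-1}v$ is defined for all strings $u,v$. If $u=z\alpha$ and $v=z\beta$, where $z$ is their longest common prefix, then its reduced form is $\alpha^{-1}\beta$.

All transductions are total functions $f:\Sigma^*\to\Sigma^*$ that are *initial-empty*, meaning $f(\lambda)=\lambda$. We identify $f$ with its set of input-output pairs and write $f|W$ for its restriction to $W$. In a series $f_1,\dots,f_n$, the rule $f_n$ applies first. We write $f_{i:j}=f_i\circ\dots\circ f_j$, which is the identity when $j<i$, and

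$$F=f_{1:n},\qquad h_i=f_{i+1:n}.$$

Thus $h_i(w)$ is the form that reaches $f_i$. The *forms* of $w$ are $h_n(w)=w,\ h_{n-1}(w),\ \dots,\ h_0(w)=F(w)$.

A *sample* of $F$ is a finite set $S\subseteq F$, and its size is $\|S\|=\sum_{(w,z)\in S}(|w|+|z|+1)$. A sample $C$ is *characteristic* for a series if the learner returns that series on every sample of $F$ containing $C$. A learner *strongly identifies* a class in the limit if every member has a characteristic sample (Gold, 1967; de la Higuera, 1997). As in Schilling and Mortensen (2026), nothing is required of the output on other samples.

## 3. Subsequential Transductions

A *structure* $A=\langle Q,\delta,q_0\rangle$ is a complete deterministic finite automaton without accepting states, all of whose states are reachable. We write $[u]$ for the state reached on $u$, and we call the pairs $(q,\sigma)\in Q\times\Sigma$ *transitions*. A *subsequential transducer* on $A$ adds outputs $o:Q\times\Sigma\to\Sigma^*$ and final strings $\phi:Q\to\Sigma^*$, with $\phi(q_0)=\lambda$. It recognizes

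$$f(u)=o^*(q_0,u)\,\phi([u]),$$

where $o^*$ concatenates the outputs along a path. Its *size* is its number of transitions plus the total length of its outputs and final strings.

We compute the *tail function* $f_u(v)=f(u)^{-1}f(uv)$ in the free group. It depends on $u$ only through $[u]$. The *label* of a transition $(q,\sigma)$ is

$$f_u(\sigma)=\phi(q)^{-1}\,o(q,\sigma)\,\phi(\delta(q,\sigma)),\qquad\text{where }[u]=q. \tag{1}$$

The labels depend only on $f$ and $A$, and $f(u)$ is the product of the labels along the path of $u$. We therefore use the labeled structure as the canonical representation of $f$. A transition is a *change* if its label differs from $\sigma$. The transduction is *sequential* if all its labels lie in $\Sigma^*$.

**Example 1** *Let $g$ turn $\mathsf t$ into $\mathsf d$ between two $\mathsf a$'s. It has states $[\lambda]$, $[\mathsf a]$ and $[\mathsf{at}]$, and it holds back a $\mathsf t$ in the last of these. Equation 1 cancels this delay. The only change is $([\mathsf{at}],\mathsf a)$, whose label $\mathsf t^{-1}\mathsf{da}$ retracts a $\mathsf t$ and writes $\mathsf{da}$.*

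An ordinary transducer is easily recovered from the labels.

**Lemma 1** *Given the labels of a transducer of size $s$ on $A$, an equivalent transducer on $A$ can be computed in time polynomial in $s$.*

**Proof** Let $\phi$ be the unknown final strings. Start with $\phi'(q)=\lambda$, and maintain that each $\phi'(q)$ is a suffix of $\phi(q)$. For a transition from $q$ to $q'$ with label $x$, Equation 1 shows that $x\,\phi'(q')^{-1}$ reduces to $\alpha^{-1}\beta$ with $\alpha$ a suffix of $\phi(q)$. Whenever such an $\alpha$ is longer than $\phi'(q)$, set $\phi'(q)=\alpha$. This happens at most $s$ times. Afterwards every $\phi'(q)\,x\,\phi'(q')^{-1}$ is a string. Taking these strings as outputs gives the same labels. ■

From now on, each $f_i$ is recognized by a transducer on a structure $A_i$ that is given to the learner, and $[u]_i$ denotes a state of $A_i$. Let $s_i$ be the least size of such a transducer. The *size of the series* is $s=\sum_i s_i$, which we assume is at least 2. Let $T\le s$ be the total number of transitions, and put

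$$M=2s^n.$$

The usual product transducer for $f\circ g$ has pairs of states as its states. If the outputs and final strings of the factors have length at most $b_f$ and $b_g$, then those of the product have length at most $b_f(b_g+1)$. Hence every $f_{i:j}$ has a product transducer with at most $M$ states, whose outputs and final strings have length at most $M$.

## 4. Conditions on the Target Class of Transductions

We first describe how a transition of one rule shows up in the composition.

**Definition 2 (reflexes)** *A pair of strings $(w,w')$ exposes the transition $(q,\sigma)$ of $f_i$ if $[h_i(w)]_i=q$ and $h_i(w')=h_i(w)\sigma$. In that case $F(w)^{-1}F(w')$ is a reflex of the transition. The pair is a witness if this reflex equals the label of the transition.*

With $v=h_i(w)$, the reflex is $(f_{1:i})_v(\sigma)$. A transition therefore has at most $M$ reflexes.

**Definition 3 (witnessing)** *A series is witnessed if every exposed transition has a witness, and every change $(q,\sigma)$ has a witness of the form $(w,w\sigma)$.*

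When later rules can act on a change, it may have several reflexes, and the learner must decide which is the label. A linguist would argue that $x$ underlies $y$ by finding independent evidence that $x$ becomes $y$. Definition 4 makes this precise.

**Definition 4 (evidence)** *A set $S\subseteq F$ attests $x\mapsto y$ if it contains pairs $(w,z)$ and $(w',z')$ with $w^{-1}w'=x$ and $z^{-1}z'=y$. A production of $S$ is an attested $\sigma\mapsto y$ with $\sigma\in\Sigma$ and $y\in\Sigma^*$. We write $x\leadsto_S y$ if either*

1. *$S$ attests $x\mapsto y$, or*
2. *$x,y\in\Sigma^*$ and $x$ can be rewritten into $y$ by using the productions of $S$ as context-free rules.*

This relation grows with $S$. For finite $S$ it is decidable in polynomial time, by inspecting pairs of examples and by context-free parsing.

**Definition 5 (orientation)** *An interaction is a pair $(x,y)$ in which $x$ is the label of a change and $y\ne x$ is a reflex of that change. A series is oriented if every interaction satisfies $x\leadsto_F y$ but not $y\leadsto_F x$. It is admissible if it is witnessed and oriented.*

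**Example 2** *Over $\{\mathsf a,\mathsf t,\mathsf d,\mathsf n\}$, follow the rule $g$ of Example 1 by the two-state nasal harmony rule $f$, which turns $\mathsf d$ into $\mathsf n$ anywhere after an $\mathsf n$. Then $F(\mathsf{ata})=\mathsf{ada}$ and $F(\mathsf{nata})=\mathsf{nana}$.*

- *The series is witnessed by the pairs $(w,w\sigma)$, with $w\in\{\lambda,\mathsf a,\mathsf{at}\}$ for $g$ and $w\in\{\lambda,\mathsf n\}$ for $f$.*
- *Its only interaction is $x=\mathsf t^{-1}\mathsf{da}$, $y=\mathsf t^{-1}\mathsf{na}$. The inputs $\mathsf{nt}$ and $\mathsf{nda}$ attest $x\mapsto y$.*
- *We do not have $y\leadsto_F x$, because $y\notin\Sigma^*$ and an input ending in $\mathsf{na}$ never has an output ending in $\mathsf{da}$.*

*So the series is admissible, although $g$ is not sequential and $f$ rewrites the result of its change.*

For sequential rules, half of orientation is automatic. Write $x\Rightarrow^* y$ if $x$ can be rewritten into $y$ by repeatedly replacing a character $\sigma$ with the label of some change $(q,\sigma)$ of some rule.

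**Lemma 6 (sequential orientation)** *Consider a witnessed series of sequential rules. Let $W$ contain both strings of a witness $(w,w\sigma)$ for every change $(q,\sigma)$. Then $\Rightarrow^*$, $\leadsto_{F|W}$ and $\leadsto_F$ coincide on $\Sigma^*$, and every interaction $(x,y)$ satisfies $x\Rightarrow^* y$. In particular, the series is admissible if $\Rightarrow^*$ is antisymmetric.*

**Proof** The witnesses make every change a production of $F|W$. So $x\Rightarrow^* y$ implies $x\leadsto_{F|W}y$, which implies $x\leadsto_F y$.

Conversely, a sequential rule replaces each character by a label, so $x\Rightarrow^*(f_{1:j})_u(x)$ for all strings $u,x$ and all $j$. Taking $j=n$ shows that $x\Rightarrow^* y$ whenever $x\in\Sigma^*$ and $F$ attests $x\mapsto y$. This covers the productions, and hence both clauses of Definition 4.

Finally, every reflex of a transition of $f_i$ with label $x$ has the form $(f_{1:i-1})_u(x)$, and so is derivable from $x$. ■

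We now compare with Schilling and Mortensen (2026). Their rules are sequential, and $A_i$ is the structure of the tail congruence of $f_i$. A sequential $f$ is *faithful to $x$ after $u$* if $f_{ux'}(\tau)=\tau$ for every prefix $x'\tau$ of $x$ with $\tau\in\Sigma$. We call a series *faithful* if it meets their three conditions for every $i$.

- **Feeding-faithfulness.** If $(f_i)_v(\sigma)\neq\sigma$, then $f_{1:i-1}$ is faithful to $(f_i)_v(\sigma)$ after $f_i(v)$.
- **Transition-witnessing.** If $u\sigma\in\mathrm{img}(h_i)$, then there is a $v$ with $[v]_i=[u]_i$ and $v,v\sigma\in\mathrm{img}(h_i)$ such that $f_{1:i-1}$ is faithful to $(f_i)_v(\sigma)$ after $f_i(v)$.
- **Change-witnessing.** Every change $(q,\sigma)$ of $f_i$ has a $v$ with $[v]_i=q$ and $v\sigma\in\mathrm{img}(h_i)$.

They phrase the second condition with the tail congruence of $f_i|\mathrm{img}(h_i)$. We state it as their peeling proof uses it, with $v$ in the same class as $u$ for $f_i$ itself. The hard instances of Section 7 satisfy both versions.

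**Lemma 7 (containment)** *Every faithful series is admissible and has no interactions.*

**Proof** By feeding-faithfulness, every reflex of a change equals its label, so there are no interactions. Transition-witnessing gives every exposed transition a witness. It remains to expose each change by a pair $(w,w\sigma)$. For this we iterate the idea of their strong change-witnessing lemma.

We claim that if $f_{1:j}$ is faithful to $x$ after $u$, then so is $f_j$, and $f_{1:j-1}$ is faithful to $x$ after $f_j(u)$. Indeed, if $f_j$ replaced a character $\tau$ of $x$ by $z\ne\tau$, then feeding-faithfulness would make $f_{1:j}$ replace it by $z$ as well. So $f_j$ copies $x$ character by character, and then $f_{1:j-1}$ must do the same.

Let $(q,\sigma)$ be a change of $f_i$, and take $v$ from change-witnessing. Let $w\gamma$, with $\gamma\in\Sigma$, be a shortest string such that $h_i(w\gamma)=v\sigma$. Then $h_i(w)$ is a proper prefix of $v\sigma$.

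Suppose that some rule applied before $f_i$ changes this last $\gamma$. Let $f_j$ be the first to do so, and let $x$ be its output. Then $f_{1:j-1}$ is faithful to $x$ after $h_{j-1}(w)$. Applying the claim repeatedly gives $h_i(w)x=v\sigma$ and shows that $f_i$ is faithful to $x$ after $h_i(w)$. As $x$ is nonempty, $(f_i)_v(\sigma)=\sigma$, a contradiction.

Hence $h_i(w\gamma)=h_i(w)\gamma$. This gives $\gamma=\sigma$ and $h_i(w)=v$, so $(w,w\sigma)$ exposes the change. ■

## 5. Inferring a Series of Transductions from a Sample

**Definition 8 (sufficiency)** *A set $W\subseteq\Sigma^*$ is sufficient if it contains both strings of a witness for every exposed transition, and $x\leadsto_{F|W}y$ for every interaction $(x,y)$.*

Suppose that the rules before $f_i$ are known and have been applied to the inputs of the sample. Two resulting inputs that differ by one final character then display a reflex. The next theorem picks out the label from among these reflexes.

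**Theorem 9 (peeling a sample)** *Let the series be admissible, let $W$ be sufficient, and suppose that $F|W\subseteq S\subseteq F$ and*

$$\{(h_i(w),F(w))\mid w\in W\}\ \subseteq\ R\ \subseteq\ \{(h_i(w),F(w))\mid w\in\Sigma^*\}. \tag{2}$$

*Define a labeling $\mathtt{peel}(R,A_i,S)$ as follows. For each transition $(q,\sigma)$, let*

$$V=\{z^{-1}z'\mid (v,z),(v\sigma,z')\in R,\ [v]_i=q\}.$$

1. *If $\sigma\notin V$ and exactly one $x\in V$ satisfies $x\leadsto_S y$ for all $y\in V\setminus\{x\}$, assign that $x$.*
2. *Otherwise, assign $\sigma$.*

*Then $\mathtt{peel}(R,A_i,S)$ is the labeling of $f_i$.*

**Proof** Let $x$ be the true label of $(q,\sigma)$. By the right inclusion in Equation 2, every member of $V$ is a reflex.

If the transition is not exposed, then $V$ is empty and $\sigma$ is assigned. This is correct, since every change has a witness. If the transition is exposed, then $x\in V$ by the left inclusion. When $x=\sigma$, case 2 applies and is correct.

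Now let $x\ne\sigma$. Each $y\in V\setminus\{x\}$ forms an interaction $(x,y)$. Sufficiency gives $x\leadsto_S y$. Orientation excludes $y\leadsto_F x$, and hence $y\leadsto_S x$. So $x$ passes the test in case 1, and no other member of $V$ does. Moreover, a witness $(w,w\sigma)$ shows that $\sigma\leadsto_F x$, so $\sigma$ is not one of these $y$. Thus $\sigma\notin V$, and $x$ is assigned. ■

In Algorithm 1, $\hat f_i(v)$ denotes the reduced product of the inferred labels along the path of $v$. The length cap keeps intermediate forms from growing exponentially, even when the inferred labels are wrong.

**Algorithm 1:** Inferring an admissible series from a sample of its composition.

> **Data:** a sample $S$ and structures $A_1,\dots,A_n$
>
> $R\leftarrow S$;
>
> **for** $i\leftarrow n,\dots,1$ **do**
>
> $\quad\hat f_i\leftarrow\mathtt{peel}(R,A_i,S)$;
>
> $\quad R\leftarrow\{(\hat f_i(v),z)\mid (v,z)\in R,\ \hat f_i(v)\in\Sigma^*,\ |\hat f_i(v)|\le\|S\|\}$;
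>
> **return** $\hat f_1,\dots,\hat f_n$

**Lemma 10** *Algorithm 1 runs in time polynomial in $T+\|S\|$, with degree independent of $n$. It returns the target series whenever that series is admissible and $S\supseteq F|W$ for a sufficient $W$ all of whose forms have length at most $\|S\|$.*

**Proof** The set $R$ always has at most $|S|$ pairs, with strings of length at most $\|S\|$. So each $V$ has at most $|S|^2$ members, each of length at most $2\|S\|$. Each of the $n\le T$ rounds therefore takes polynomial time.

Equation 2 holds initially for $i=n$. If it holds for $i$, then $\hat f_i=f_i$ by Theorem 9. The update replaces $h_i(w)$ by $h_{i-1}(w)$ and discards no pair arising from $W$. So Equation 2 holds for $i-1$. ■

## 6. Efficiently Inferring Many Transductions

A structure is *definite* if there is a $k$ such that $[uz]=[u'z]$ whenever $|z|\ge k$. The structures of input strictly local functions (Chandlee et al., 2014) are examples. In a definite structure, $k$ can be taken smaller than the number of states (Perles et al., 1963).

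We call a series *local* if

- every $A_i$ is definite,
- no rule deletes, in the sense that $|f_i(u\sigma)|>|f_i(u)|$ for all $u$ and $\sigma$, and
- every exposed transition has a witness $(w,w\gamma)$ with $\gamma\in\Sigma$.

A *substitution* is a rule whose labels are single characters. A witnessed series of substitutions on definite structures is automatically local. Indeed, if $(w,w'\gamma)$ is a witness, then $h_i(w')=h_i(w)$, so $(w',w'\gamma)$ is a witness too.

**Theorem 11 (identification)** *Algorithm 1 strongly identifies the admissible series in time polynomial in $T+\|S\|$. Every admissible series of $n$ rules and size $s$ has a characteristic sample $C$ such that:*

1. *$\|C\|\le s^{O(n)}$.*
2. *If the series is sequential or has no interactions, then $|C|\le 2T+1$.*
3. *If the series is local, and either consists of substitutions or has no interactions, then $\|C\|=O(s^3)$.*

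*In particular, the composition and the structures determine an admissible series uniquely, and identification takes polynomial time and data for every fixed $n$.*

**Proof** *Part 1.* We build a sufficient set $W$ from three kinds of pairs.

First, for each change $(q,\sigma)$ of $f_i$, take a shortest witness $(w,w\sigma)$. The state reached by $w$ in the product transducer for $f_i\circ h_i$ determines $[h_i(w)]_i$ and $(h_i)_w(\sigma)$. Its state in the transducer for $F$ determines $F_w(\sigma)$. These two states decide whether the pair is a witness, so $|w|<M^2$.

Second, consider any other exposed transition $(q,\sigma)$ of $f_i$. Its witnesses are the pairs of $h_i$-preimages of $v$ and $v\sigma$, for the strings $v$ satisfying

$$v\in\mathrm{img}(h_i),\qquad v\sigma\in\mathrm{img}(h_i),\qquad [v]_i=q,\qquad (f_{1:i})_v(\sigma)=\sigma.$$

Spelling out the outputs and final strings of $h_i$ gives nondeterministic automata with $M^{O(1)}$ states for the first two conditions. Each of the last two is checked with at most $M$ states. The intersection is nonempty, so it contains a $v$ of length $M^{O(1)}$. A shortest preimage of a string $z$ traverses no cycle with empty output, so its length is at most $(|z|+1)M$. We obtain a witness of length $M^{O(1)}$.

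Third, take a shortest attesting pair of inputs for each production of $F$, and for each interaction that $F$ attests. There are at most $M|\Sigma|$ productions and at most $TM$ interactions. If $x=\alpha^{-1}\beta$ is reduced, then the inputs attesting $x\mapsto y$ are the pairs $(z\alpha,z\beta)$ with $F_z(\alpha)^{-1}F_z(\beta)=y$. This condition depends only on the state reached by $z$, so we may take $|z|<M$. Also $|x|\le 2s$ by Equation 1.

By orientation, $W$ is sufficient. It has $M^{O(1)}$ members, and each form of a string $w$ has length at most $M(|w|+1)$. So the greatest length $\ell$ of a form of a member of $W$ is $M^{O(1)}$. Let $C$ be $F|W$ together with one example whose input has length $\ell$, which serves only to raise the length cap. Then $\|C\|=M^{O(1)}=s^{O(n)}$, and $C$ is characteristic by Lemma 10.

*Part 2.* Omit the pairs of the third kind. The remaining set has at most $2T$ strings. It is sufficient by Lemma 6 when the rules are sequential, and trivially when there are no interactions.

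*Part 3.* Say that two pairs of strings *agree to depth $k$* if they can be written

$$(uz\alpha,\ uz\beta)\quad\text{and}\quad(u'z\alpha,\ u'z\beta),\qquad |z|\ge k.$$

Such pairs have the same quotient $\alpha^{-1}\beta$.

We claim that if $k\ge 2s_j$, then their images under $f_j$ agree to depth $k-2s_j$. Write $z=z_1z_2$ with $|z_1|=s_j$. By definiteness, $uz_1$ and $u'z_1$ reach the same state $p$. From there, $z_2$ emits a string $c$ and reaches a state $p'$. Since $f_j$ does not delete,

$$|c|+|\phi(p')|-|\phi(p)|=|f_j(uz)|-|f_j(uz_1)|\ge|z_2|.$$

Hence $|c|\ge k-2s_j$. The output after $c$ depends only on $p'$ and on $\alpha$ or $\beta$. This proves the claim.

Let $(w,w\gamma)$ be a witness for a transition of $f_i$, with $|w|>2s$, and let $\tilde w$ consist of the last $2s$ characters of $w$. The pairs $(w,w\gamma)$ and $(\tilde w,\tilde w\gamma)$ agree to depth $2s$. Their images under $h_i$ agree to depth $2s_i$, so they expose the same transition. Their images under $F$ agree to depth 0, so they give the same reflex. Thus $(\tilde w,\tilde w\gamma)$ is also a witness.

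We may therefore choose the set $W$ of Part 2 with all its strings of length at most $2s+1$. No form of $w$ is longer than $F(w)$, so $C=F|W$ is already characteristic.

It remains to bound the outputs. For substitutions, $|F(w)|=|w|$. Without interactions, $F_u(\gamma)$ is either $\gamma$ or the label of the first change applied to $\gamma$, because $(u,u\gamma)$ exposes that change. Then $|F(w)|\le 2s|w|$. In both cases $\|C\|=O(Ts^2)=O(s^3)$.

Uniqueness follows by running the algorithm on the union of two characteristic samples. ■

The same method applies when the composition is given as a transducer, as it is for SFSDLA.

**Corollary 12** *Given the structures and a transducer of size $m$ for $F$, an admissible series can be computed in time $(ms^n)^{O(1)}$.*

**Proof** Use Theorem 9 with $S=F$ and the largest permitted $R$. The relation $\leadsto_F$ is decidable in polynomial time, since attestation needs to be tested for only one prefix $z$ per state of the given transducer. It remains to list the reflexes of a transition of $f_i$ once the earlier rules are known.

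By Lemma 1, we have a transducer for $h_i$ of size $M^{O(1)}$. The exposing pairs $(w,w')$ are accepted by a two-tape automaton of size $M^{O(1)}$, which guesses $h_i(w)$ one character at a time and runs $A_i$ on it. Passing both tapes through $F$ gives a two-tape automaton for the pairs $(F(w),F(w'))$. Remove the states from which it cannot accept.

Now search breadth-first through the configurations $(p,z^{-1}z')$, where $(z,z')$ labels a path from the start to $p$. A fixed accepting continuation $(y,y')$ from $p$ sends each value $e$ at $p$ injectively to the reflex $y^{-1}ey'$. So each state has at most $M$ values. The search therefore visits polynomially many configurations, each reached by a path of polynomial length, and its values at accepting states are the reflexes. ■

## 7. Lower Bounds for Faithful Series

All series in this section are faithful, so the lower bounds already hold in the setting of Schilling and Mortensen (2026).

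Fix characters $\mathsf a,\mathsf b\in\Sigma$. A language $L$ is *blind* if replacing an $\mathsf a$ by a $\mathsf b$ never affects membership. Write $u\equiv_L v$ if $uz\in L\iff vz\in L$ for all $z$. Let $\rho_L$ be the substitution that turns $\mathsf a$ into $\mathsf b$ after each input prefix in $L$ and copies everything else. Its tail congruence is $\equiv_L$, which we take as its structure. For blind languages, $\rho_L\circ\rho_{L'}=\rho_{L\cup L'}$.

**Lemma 13** *Let $L_1,\dots,L_n$ be blind regular languages, and let $E_i=\bigcup_{j>i}L_j$. Suppose that for every $i$:*

1. *each $u\in L_i$ has a $v\notin E_i$ with $v\equiv_{L_i}u$;*
2. *each $u\notin L_i\cup E_i$ has a $v\notin E_0$ with $v\equiv_{L_j}u$ for all $j\ge i$.*

*Then $\rho_{L_1},\dots,\rho_{L_n}$ is a faithful series.*

**Proof** Every change outputs $\mathsf b$, which all rules copy. This gives feeding-faithfulness.

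The image of $h_i=\rho_{E_i}$ consists of the strings in which no $\mathsf a$ directly follows a prefix in $E_i$. By blindness, we may replace $v$ by $h_i(v)$ in both hypotheses. Then $v$ and $v\mathsf a$ lie in the image, so hypothesis 1 gives change-witnessing.

For transition-witnessing, let $u\sigma$ lie in the image. If $\sigma\ne\mathsf a$ or $u\in L_i$, the output is a character that later rules copy, so $v=u$ works. Otherwise $u\notin L_i\cup E_i$, and hypothesis 2 supplies a $v$ after which no rule changes $\mathsf a$. This $v$ is equivalent to $u$ for both $L_i$ and $E_i$, so the two are also tail congruent for the restriction of $\rho_{L_i}$ to the image. ■

A first consequence is that avoiding a transducer for $F$ can save exponential time.

**Example 3** *Let $\Sigma=\{\mathsf a,\mathsf b,\mathsf c_1,\dots,\mathsf c_n\}$. Let $L_j$ contain the strings that end in $\mathsf c_j$ and have another $\mathsf c_j$ among the preceding $n$ characters. Its structure is definite and has $O(n)$ states. The languages are disjoint, so hypothesis 1 holds with $v=u$. For hypothesis 2, take $v=u$ if $u\notin E_0$, and otherwise replace the last character of $u$ by $\mathsf b$.*

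*By Theorem 11(3), this series is identified in time and data polynomial in $n$. Yet if $u_X$ lists the $\mathsf c_j$ with $j\in X$ once each, then $u_X\mathsf c_j\in E_0$ exactly when $j\in X$. So every transducer for $F$ has at least $2^n$ states.*

The two lower bounds share one construction, over $\Sigma=\{0,1,\mathsf a,\mathsf b,\mathsf d,\mathsf m\}$. Let $B_1,\dots,B_r$ be deterministic finite acceptors over $\{0,1\}$, with $r\ge1$, and let $I$ be the intersection of their languages. We arrange for rule $j$ to apply when $B_j$ rejects. Runs of $\mathsf d$ switch individual rules off, and $\mathsf m$ suspends all rules for one step.

Precisely, let $\bar u$ be $u$ with everything but 0 and 1 erased. Say that $u$ *disables* $j$ if, after erasing every $\mathsf m$, it has a maximal run of exactly $j$ copies of $\mathsf d$. Define the blind languages

$$
\begin{aligned}
K&=\{u\mid u\text{ does not end in }\mathsf m\},\\
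D_j&=\{u\in K\mid u\text{ does not disable }j\text{, and }B_j\text{ rejects }\bar u\},\\
P_0&=K\cap\{0,1\}^*\mathsf d\,\Sigma^*,\\
P_1&=P_0\cup\{0,1\}^*.
\end{aligned}
$$

If $B_j$ has $k_j$ states, then $D_j$ has a deterministic acceptor with $O(jk_j)$ states. A string in $\{0,1\}^*$ avoids every $D_j$ exactly when it lies in $I$.

The languages $P_0$ and $P_1$ have the same congruence. Its classes are

$$X_1=\{0,1\}^*,\quad X_2=P_0,\quad X_3=\{0,1\}^*\mathsf d\,\Sigma^*\setminus K,\quad X_4=\{0,1\}^*\{\mathsf a,\mathsf b,\mathsf m\}\Sigma^*.$$

Indeed, this partition is a right congruence, and both languages are unions of its classes. For either language, the suffix $\mathsf b$ separates $X_2,X_3$ from $X_1,X_4$. The suffix $\lambda$ separates $X_2$ from $X_3$, and $\mathsf d$ separates $X_1$ from $X_4$.

**Lemma 14** *The following lists of languages define faithful series:*

- *$(K,P_0,D_r,\dots,D_1)$, if $I=\emptyset$;*
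- *$(K,P_1,D_r,\dots,D_1)$, $(P_1,D_r,\dots,D_1)$ and $(P_0,D_r,\dots,D_1)$, if $I\neq\emptyset$.*

**Proof** We check the hypotheses of Lemma 13. Let $e_j=\mathsf d\mathsf b\,\mathsf d^2\mathsf b\cdots\mathsf d^j\mathsf b$, with $e_0=\lambda$.

*Hypothesis 1.* For $u\in D_j$, the string $e_{j-1}u$ is $D_j$-equivalent to $u$ and disables $1,\dots,j-1$. For $P_0$ and $P_1$, the class $X_2$ contains $e_r$, which lies in no $D_j$. The class $X_1$ matters only for $P_1$, and then any member of $I$ works. Finally, $K$ is a single class of $\equiv_K$. It contains $\mathsf be_r$, which lies in none of the other languages.

*Hypothesis 2.* The string $u\mathsf m$ lies in none of the languages. If $u\notin D_j$, then $u\mathsf m\equiv_{D_j}u$, because for nonempty $z$ the strings $uz$ and $u\mathsf mz$ have the same last character and agree after erasing $\mathsf m$. Likewise $u\mathsf m\equiv_K u$ if $u\notin K$. Appending $\mathsf m$ also preserves $X_3$ and $X_4$.

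So $v=u\mathsf m$ works unless a $P$-class must be preserved and $u\in X_1$. In that case $u$ lies outside the $P$-language and every $D_j$. Hence that language is $P_0$, and $u\in I$. This occurs only for the list $(P_0,D_r,\dots,D_1)$, where $v=u$ works. ■

**Theorem 15 (data lower bound)** *For every $n\ge2$ and every sufficiently large $s$, there are two faithful series of $n$ rules and size at most $s$, on the same structures, with the following property. For any learner that identifies both, every characteristic sample of one of them contains an input of length at least $s^{(n-1)/2}$.*

**Proof** Let $r=n-1$ and $k=\lceil\sqrt s\,\rceil$. For large $s$, the prime number theorem gives distinct primes $p_1,\dots,p_r$ in $[k,2k]$. Let $B_j$ accept the strings of length congruent to $-1$ modulo $p_j$. The shortest members of $I$ have length $N-1$, where $N=p_1\cdots p_r\ge s^{(n-1)/2}$.

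By Lemma 14, the lists $(P_0,D_r,\dots,D_1)$ and $(P_1,D_r,\dots,D_1)$ define faithful series on the same structures. Their size is $O(n^2k)$, which is at most $s$ for large $s$. Their compositions differ exactly on the inputs with a prefix in $I\mathsf a$, so they agree on all inputs shorter than $N$.

We finish with the argument of de la Higuera (1997). If both series had characteristic samples with all inputs shorter than $N$, then the union of these would be a sample of both compositions. The learner would have to return both series on it. ■

**Theorem 16 (hardness of decomposition)** *There is a fixed two-state transduction $F$ over six characters for which the following problem is PSPACE-hard. Given structures on which $F$ is promised to have a faithful decomposition, compute that decomposition.*

**Proof** Deciding whether the languages of a list of deterministic finite acceptors have a common member is PSPACE-complete (Kozen, 1977). By block encoding, this remains true over $\{0,1\}$.

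Let $F=\rho_K$. Given $B_1,\dots,B_r$, compute the structures of $K,P_0,D_r,\dots,D_1$ by automaton minimization, in polynomial time. They are unchanged if $P_1$ replaces $P_0$. Every one of these languages is contained in $K$, so both lists compose to $F$.

By Lemma 14, the list with $P_0$ is faithful if $I=\emptyset$, and the list with $P_1$ is faithful otherwise. So the promise holds, and the faithful decomposition is unique by Lemma 7 and Theorem 11. Its second rule changes the input $\mathsf a$ exactly when $I\ne\emptyset$. ■

## 8. Empirical Coverage and the Role of Orientation

Schilling and Mortensen (2026) name right-hand contexts and feeding as the main obstacles to linguistic coverage. Under Equation 1, holding back a segment and later releasing it is no change at all, so the *parasitic change* that they describe disappears.

Lemma 6 covers witnessed sequential rules that feed one another without cycles. One example is a lenition chain t → d → ð → ∅. Another is an inserted vowel that later assimilates. The learner is not told the direction of the chain.

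For subsequential rules, the requirement $x\leadsto_F y$ is a real assumption. It holds for the interactions of $f_i$ whenever $G=f_{i:n}$ leaves its own outputs unchanged. In that case $F\circ G=F$, so if $(w,w')$ exposes a change with label $x$ and reflex $y$, then the inputs $G(w)$ and $G(w')$ attest $x\mapsto y$.

Orientation excludes changes that are later undone, the Duke-of-York derivations of Pullum (1976). Some restriction of this kind is needed, since witnessing alone does not give uniqueness.

**Example 4** *Over $\{\mathsf a,\mathsf b,\mathsf c,\mathsf d\}$, let $g^\epsilon$ exchange $\mathsf a$ and $\mathsf b$ when the number of preceding $\mathsf c$'s has parity $\epsilon$. Define $f^\epsilon$ in the same way with $\mathsf d$. Then $f^0\circ g^0=f^1\circ g^1$, and the two series have the same structures. Both are witnessed, because a prefix from $\{\lambda,\mathsf c,\mathsf d,\mathsf{cd}\}$ reaches any chosen state of one rule while the other rule is copying. No data can distinguish them.*

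## 9. Conclusion

We have extended decomposition learning from faithful sequential series to admissible subsequential series, which allow bounded right-hand contexts and feeding. Peeling the sample directly gives polynomial time and data for every fixed number of rules, and for any number of local substitutions. In general the data requirement is $s^{\Theta(n)}$, and decomposition with unboundedly many rules is PSPACE-hard.

The structures and their order must still be supplied, and inferring them remains open. It would also be useful to treat rules with unbounded right-hand contexts, such as regressive harmony, which lie outside the subsequential class.

## References

Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. Learning strictly local subsequential functions. *Transactions of the Association for Computational Linguistics*, 2:491–503, 2014.

Christian Choffrut. A generalization of Ginsburg and Rose's characterization of g-s-m mappings. In *Proceedings of ICALP*, LNCS 71, pages 88–103, 1979.

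Colin de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

Wenyue Hua and Adam Jardine. Learning input strictly local functions from their composition. In *Proceedings of ICGI*, PMLR 153, pages 47–65, 2021.

Adam Jardine, Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. Very efficient learning of structured classes of subsequential functions from positive data. In *Proceedings of ICGI*, pages 94–108, 2014.

Dexter Kozen. Lower bounds for natural proof systems. In *Proceedings of FOCS*, pages 254–266, 1977.

Alberto Larrauri and Roderick Bloem. Minimization and synthesis of the tail in sequential compositions of Mealy machines. arXiv:2105.10292, 2021.

José Oncina, Pedro García, and Enrique Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15(5):448–458, 1993.

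Micha Perles, Michael O. Rabin, and Eli Shamir. The theory of definite automata. *IEEE Transactions on Electronic Computers*, EC-12(3):233–243, 1963.

Geoffrey K. Pullum. The Duke of York gambit. *Journal of Linguistics*, 12(1):83–102, 1976.

Christophe Reutenauer. Subsequential functions: characterizations, minimization, examples. In *Aspects and Prospects of Theoretical Computer Science*, LNCS 464, pages 62–79, 1990.

Alessandro Ronca, Nadezda Alexandrovna Knorozova, and Giuseppe De Giacomo. Automata cascades: expressivity and sample complexity. arXiv:2211.14028, 2022.

William Schilling and David R. Mortensen. Linguistic faithfulness enables decomposition learning of sequential functions from given structure. 2026.

Marcel Paul Schützenberger. Sur une variante des fonctions séquentielles. *Theoretical Computer Science*, 4(1):47–57, 1977.
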